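# Optimal Image Recovery under Mismatched Priors by Denoising at Multiple Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep model-based architectures (DMBAs) solve imaging inverse problems by alternating between a measurement model and a learned denoiser. The denoiser is rarely the intended one. Existing analyses bound the resulting error for particular algorithms, but do not say how much of it is unavoidable. We answer this question when the intended denoiser is the MAP denoiser of a log-concave prior, and the available one is an arbitrary map within distance $\sigma\varepsilon$ of it at noise level $\sigma$. For a $\mu$-strongly convex data-fidelity term with condition number $\kappa$, the standard plug-and-play iteration can incur squared image error $\varepsilon^2\kappa/\mu$. We prove that the minimax squared error with $J$ noise levels is of order $(\varepsilon^2/\mu)J(\kappa^{1/(2J)}-1)$, and that with all noise levels it equals $\frac{\varepsilon^2}{2\mu}(\log\kappa+\log\log\kappa+O(1))$. The logarithmic error is attained at an accelerated rate by an explicit correction that needs no retraining and no test-domain data. The correction also applies to rank-deficient problems, weakly convex regularizers, and posterior sampling. Counterexamples show that the result fails for general nonexpansive denoisers and for equilibria defined by MMSE denoisers.

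## 1 Introduction

Recovering an image from incomplete or noisy measurements requires prior knowledge. *Plug-and-play priors (PnP)* [2] and *regularization by denoising (RED)* [3] supply it through a denoiser, which is called inside an iteration that enforces consistency with the measurements. One trained network can then serve many imaging systems.

The network used for inference generally differs from the desired one, because of a distribution shift or because it only approximates a statistical estimator. Shoushtari, Liu, Hu, and Kamilov [1] formalized this as a *mismatched prior*. They assumed that the two denoisers differ by at most $\sigma\varepsilon$ at noise level $\sigma$. They derived this scaling for MAP denoisers from a bound on the ratio of the prior densities, observed it on trained networks, and used it to bound the error of steepest-descent RED (SD-RED). They left open the design of methods that reduce the effect of the mismatch.

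The bounds in [1] and later work [4–6] concern fixed algorithms. In such algorithms a small denoising error can be strongly amplified by an ill-conditioned inverse problem. It has not been known how much amplification the best possible method must suffer.

In this work we determine the optimal amplification. It is polynomial in the condition number for every method that uses a bounded number of noise levels, and logarithmic when all levels are available. The reason is that the MAP denoisers of one prior at different noise levels constrain each other. A mismatched denoiser can therefore be used to correct its own errors, even when they are adversarial.

## 2 Background

**Inverse problems.** The MAP estimate under the prior $p\propto e^{-h}$ is
$$x^*\in\arg\min_{x\in\mathbb R^n} f(x),\qquad f=g+h,$$
where $g$ is the data-fidelity term, for example $g(x)=\frac12\|y-Ax\|^2$. We write $f^*=\inf f$. Norms are Euclidean, and $\log$ is the natural logarithm.

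**PnP and RED.** The MAP denoiser for white Gaussian noise of variance $\sigma^2$ is
$$D_\sigma(z)=\mathrm{prox}_{\sigma^2h}(z)=\arg\min_w\Big\{h(w)+\frac{\beta}{2}\|w-z\|^2\Big\},\qquad\beta=\sigma^{-2}.$$
We call $\beta$ the *precision*. Networks can be trained to approximate $D_\sigma$, either by regression on a known regularizer such as total variation [1] or by proximal matching on data [7]. The PnP proximal gradient method (PnP-PGM) iterates $x\mapsto D_\sigma(x-\sigma^2\nabla g(x))$. SD-RED seeks a zero of $\nabla g+\tau(I-D_\sigma)$.

**Mismatched priors.** The analysis in [1] bounds the image error for contractive denoisers. For Lipschitz regularizers and bounded iterates, it also gives an objective bound with rate $1/t$ and an error floor linear in $\varepsilon$. Stationarity bounds were later obtained for PnP-ADMM [4] and PnP-PGM [5], and stability bounds for Langevin sampling [6]. The remedy studied in [4, 5] is to fine-tune the network on images from the test distribution.

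**Other related work.** Inexact proximal methods go back to [8]; see [9] and the survey in [10]. We assume only that the output is close to the true proximal point. This does not control the objective gap of the proximal subproblem, which may be infinite.

Our correction consists of two sweeps across noise levels. The estimate for the fine sweep is essentially Theorem 3.1 of Davis, Drusvyatskiy, Xiao, and Zhang [12], a form of recursive regularization [13]. The coarse sweep is its dual counterpart, which subtracts quadratics where the fine sweep adds them. The recursion coincides with the DDIM update [14], run in both directions. The outer iteration follows [17], and uses two outputs of one inexact proximal step in the spirit of [11].

Decreasing noise schedules are common in PnP; see [15] for a recent convergence theory. Here the whole range of levels is traversed within each iteration. The integral in Theorem 1 is a worst-case analogue of Verdú's formula for mismatched MMSE estimation [16].

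**Our contributions.** Theorem 1 gives the minimax image error, up to absolute constants, for every set of noise levels and every profile of tolerances. Under the assumption of [1] it gives the first two asymptotic terms exactly. Theorems 2–4 give efficient algorithms with logarithmic error floors, and Theorem 5 shows where the phenomenon stops. To our knowledge, neither this characterization nor the separation between one and many noise levels was previously known.

## 3 Theoretical Analysis

We work under three assumptions.

**Assumption 1.** *The function $g$ is $\mu$-strongly convex with $\mu\ge0$, and $\nabla g$ is $L$-Lipschitz continuous with $L>0$.*

When $\mu>0$ we write $\kappa=L/\mu$. The case $\mu=0$ covers undersampled problems such as accelerated MRI.

**Assumption 2.** *The true denoisers are $D_\sigma=\mathrm{prox}_{\sigma^2h}$, where $h$ is closed, proper, and convex, and $f$ has a minimizer $x^*$.*

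This includes total variation, the $\ell_1$-norm, and convex constraints.

**Assumption 3.** *For each $\sigma$ in a nonempty set $\Sigma\subseteq(0,\infty)$, a measurable map $\widehat D_\sigma$ is available such that*
$$\|\widehat D_\sigma(z)-D_\sigma(z)\|\le\sigma\varepsilon_\sigma\quad\text{for all }z\in\mathbb R^n.$$

The *uniform case* is $\Sigma=(0,\infty)$ and $\varepsilon_\sigma=\varepsilon>0$. By [1, Theorem 3], it holds for the MAP denoisers of two positive log-concave densities with $|\log(p/\widehat p)|\le\varepsilon^2/2$. We do not require the maps $\widehat D_\sigma$ to be continuous or related to each other. Our algorithms use the bound only at the points they query.

A *method* is any rule, possibly randomized, that produces an image $\widehat x$ from $g$, the constants in the assumptions, and complete knowledge of the maps $\widehat D_\sigma$. For $\mu>0$, the minimax error is
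$$\mathcal E^2=\sup_n\ \inf_{\text{methods}}\ \sup_{g,h,\widehat D}\ \mathbb E\|\widehat x-x^*\|^2,$$
where the inner supremum is over instances satisfying Assumptions 1–3. Define
$$\chi(\beta)=\inf_{\sigma\in\Sigma}\varepsilon_\sigma^2\max\Big\{\beta\sigma^2,\frac1{\beta\sigma^2}\Big\},\qquad \mathcal I=\frac12\int_\mu^L\chi(\beta)\,\frac{d\beta}{\beta}.$$
Here $\chi(\beta)$ is the squared tolerance with which the denoiser of precision $\beta$ can be simulated from the available ones. Our main result is the following.

**Theorem 1.** *Let $\mu>0$ and $\kappa\ge4$.*

*(a) For every $\Sigma$ and every choice of tolerances,*
$$\frac{\mathcal I}{12\mu}\le\mathcal E^2\le\frac{18\,\mathcal I}{\mu}.$$
*Among sets of $J$ noise levels with common tolerance $\varepsilon$, the smallest value of $\mathcal I$ is $\varepsilon^2J(\kappa^{1/(2J)}-1)$.*

*(b) In the uniform case, as $\kappa\to\infty$,*
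$$\mathcal E^2=\frac{\varepsilon^2}{2\mu}\big(\log\kappa+\log\log\kappa+O(1)\big).$$

*(c) In the uniform case, suppose in addition that $\widehat D_\sigma=\mathrm{prox}_{\sigma^2\widehat h}$ for one closed, proper, and convex $\widehat h$. The worst-case squared distance between the minimizers of $g+h$ and $g+\widehat h$ then obeys the formula in (b).*

See Appendix A.1 for the proof. For comparison, take $h=0$, $g=\frac\mu2\|\cdot\|^2$, and a denoiser with a constant bias of norm $\sigma\varepsilon$. PnP-PGM with step size $1/L$ then has limiting squared error $\varepsilon^2\kappa/\mu$. Theorem 1 shows that the best method using one noise level reduces the factor $\kappa$ only to order $\sqrt\kappa$, while about $\log\kappa$ levels reduce it to order $\log\kappa$. Parts (b) and (c) together say that arbitrary network errors, once corrected, are asymptotically no more harmful than a shift to another log-concave prior.

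We now describe the correction. Given $z_0=z$ and a strictly monotone sequence of precisions $\beta_0,\dots,\beta_N$ with $N\geq1$, a *sweep* computes
$$d_j=\widehat D_{\sigma_j}(z_j),\qquad z_{j+1}=d_j+\frac{\beta_j}{\beta_{j+1}}(z_j-d_j),\qquad\sigma_j=\beta_j^{-1/2},\tag{1}$$
for $0\le j<N$. It returns the weighted average
$$\bar d=\sum_{j<N}\frac{\beta_{j+1}-\beta_j}{\beta_N-\beta_0}\,d_j .$$
The sweep is *fine* if the precisions increase and *coarse* if they decrease. It is *dyadic* if each step doubles or halves the precision. With an exact denoiser, all the $d_j$ equal $D_{\sigma_0}(z)$.

The corrected architecture starts from $v^0=x^0$. Given $\theta\in(0,1]$, it sets $\gamma=2L\theta$ and $\beta=\gamma+\mu$, and iterates
$$\begin{aligned}u^k&=(1-\theta)x^k+\theta v^k,\qquad z^k=\big(\gamma v^k+\mu u^k-\nabla g(u^k)\big)/\beta,\\ s^k&=\text{fine sweep at }z^k\text{ from precision }\beta\text{ to a precision }B\ge6L,\\ v^{k+1}&=\text{coarse sweep at }z^k\text{ from precision }\beta\text{ to a precision }b<\beta,\\ x^{k+1}&=(1-\theta)x^k+\theta s^k.\end{aligned}\tag{2}$$
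A mismatched denoiser cannot locate the domain of $h$ exactly, so we measure suboptimality by
$$\mathrm{Gap}(x)=\min_w\Big\{f(w)-f^*+\frac L2\|w-x\|^2\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3 in the uniform case, run (2) for $t\ge1$ iterations with dyadic sweeps. Stop each fine sweep at the first precision of at least $6L$.*

*(a) Let $\mu>0$ and $\theta=1/\sqrt{8\kappa}$. Stop each coarse sweep at the first precision of at most $\mu/2$. Each iteration makes at most $\log_2(48\kappa)$ denoiser calls, and*
$$\|x^t-x^*\|^2\le\frac{8(f(x^0)-f^*)}{\mu}\Big(1-\frac1{\sqrt{8\kappa}}\Big)^t+\frac{2\varepsilon^2}{\mu}\log_2(48\kappa).$$

*(b) Let $\mu=0$ and $\|x^0-x^*\|\le R$. At iteration $k\geq 0$ use $\theta=2/(k+2)$, and stop the coarse sweep at the first precision of at most $\beta/(k+2)^2$. Each iteration makes at most $3\log_2(2t+2)$ denoiser calls, and*
$$\mathrm{Gap}(x^t)\le\frac{24LR^2}{t^2}+12\,\varepsilon^2\log_2(2t+2).$$
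*If $h$ is $S$-Lipschitz, the same bound holds for $f(x^t)-f^*-2S^2/L$.*

*(c) Let $K=LR^2/\varepsilon^2$ be sufficiently large. Over the instances in (b), every method has worst-case expected gap at least $c\,\varepsilon^2\log K$, where $c>0$ is an absolute constant. If only one noise level is available, the lower bound is $c\,\varepsilon^2K^{1/3}$.*

See Appendix A.2 for the proof. Taking $t=\lceil\sqrt K\rceil$ in (b) matches the first lower bound in (c). No boundedness of the iterates is assumed. Since $L$ may be overestimated, choosing $L\ge S^2/\varepsilon^2$ gives an error floor of order $\varepsilon^2\log(1/\varepsilon)$ for the objective itself, compared with order $\varepsilon$ in [1].

The coarse sweep can also replace the denoiser in other algorithms. The next result allows a nonconvex regularizer, and measures stationarity through the Moreau envelope as in [18].

**Theorem 3.** *Let Assumption 1 hold. Suppose that $h+\frac\rho2\|\cdot\|^2$ is closed, proper, and convex, with $0<8\rho\le L$, and that $f^*>-\infty$. Let Assumption 3 hold for $D_\sigma=\mathrm{prox}_{\sigma^2h}$ with tolerance $\varepsilon$ whenever $\sigma^2\le1/(4\rho)$. Let $x^{k+1}$ be the dyadic coarse sweep at $x^k-\nabla g(x^k)/(2L)$, with initial precision $2L$ and $N=\lfloor\log_2(L/\rho)\rfloor$ steps. Then $F(x)=\min_w\{f(w)+4\rho\|w-x\|^2\}$ satisfies*
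$$\frac1t\sum_{k<t}\|\nabla F(x^k)\|^2\le\frac{8L(F(x^0)-f^*)}{t}+32\rho\,\varepsilon^2\log_2\frac L\rho .$$

See Appendix A.3 for the proof. Without correction, a constant bias in the denoiser can produce a floor of order $L\varepsilon^2$.

We next consider sampling from the posterior $\pi\propto e^{-f}$. This yields posterior means and uncertainty estimates in addition to the MAP estimate.

**Theorem 4.** *Let Assumptions 1–3 hold in the uniform case, with $\mu>0$ and $h$ $S$-Lipschitz. Choose an integer $N\ge1$ with $\beta=2^N\mu\ge L$. Set*
$$z^k=x^k-\nabla g(x^k)/\beta+\sqrt{2/\beta}\,\xi^k,$$
*where the $\xi^k$ are independent standard Gaussian vectors. Let $x^{k+1}$ be the dyadic coarse sweep at $z^k$ from precision $\beta$ to precision $\mu$. Then the average $\nu_t$ of the laws of $z^0,\dots,z^{t-1}$ satisfies*
$$\mathrm{KL}(\nu_t\,\|\,\pi)\le\frac{\beta\,\mathbb E_{w\sim\pi}\|w-x^0\|^2}{2t}+\frac{2Ln+S^2}{2\beta}+\frac{\varepsilon^2}{2}\log_2\frac\beta\mu .$$

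The proof in Appendix A.4 adapts the argument of [19]. In the constant-bias example above, the uncorrected sampler has a mismatch term of order $\varepsilon^2\beta/\mu$ when $\beta/\mu$ is large.

Our last result shows that Assumption 2 cannot be replaced by either of two natural alternatives.

**Theorem 5.** *Let Assumptions 1 and 3 hold in the uniform case, with $\mu>0$.*

*(a) Suppose that $D_\sigma=(I+\sigma^2T)^{-1}$ for a maximal monotone operator $T$, and that the target is the zero of $\nabla g+T$. Then every method has worst-case mean squared error at least $\varepsilon^2\sqrt\kappa/(2\mu)$.*

*(b) Suppose that the $D_\sigma$ are the MMSE denoisers of a log-concave prior, and that the target is the SD-RED solution with $\tau=\sigma^{-2}=L$. Then, in sufficiently high dimension, every method has worst-case mean squared error at least $\varepsilon^2\kappa/(144\mu)$.*

See Appendix A.5 for the proof. The denoisers in (a) are firmly nonexpansive and consistent across noise levels, but they need not be gradients. Those in (b) are gradients, but in general they do not share a regularizer across levels (see [20]). The logarithmic law uses both properties, and needs them only for the true denoiser. Part (b) concerns the SD-RED equilibrium and makes no claim about posterior sampling with MMSE denoisers.

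## 4 Numerical Evaluation

We report no imaging experiments. To indicate the size of the effect, the table evaluates the closed-form expressions above, in units of $\varepsilon^2/\mu$. The PnP-PGM column is the squared error in the constant-bias example. The other columns give $\mathcal I/\mu$ for optimally placed levels, which equals the minimax squared error up to the constants in Theorem 1(a).

| $\kappa$ | PnP-PGM | 1 level | 2 levels | 4 levels | All levels |
|---|---|---|---|---|---|
| $10^4$ | $10^4$ | 99 | 18 | 8.6 | 4.6 |
| $10^6$ | $10^6$ | 999 | 61 | 18.5 | 6.9 |
| $10^8$ | $10^8$ | 9999 | 198 | 36 | 9.2 |

## 5 Conclusion

For log-concave priors, the unavoidable error caused by a mismatched MAP denoiser is determined by the integral of its effective squared mismatch over logarithmic noise levels. Standard architectures can exceed this error by a factor polynomial in the condition number, and sweeping across noise levels removes the excess. It remains open whether an efficient correction with similar guarantees exists for posterior sampling with MMSE denoisers on typical measurements. The gain on trained networks also remains to be measured.

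## Appendix

Appendices A.1–A.5 prove the theorems. They rely on four propositions, which are proved independently of the theorems in Appendix A.6, and on the standard facts in Appendix A.7.

The *cost* of a sweep is
$$\delta=\frac12\sum_{j<N}\chi_j\Big(\max\Big\{\frac{\beta_{j+1}}{\beta_j},\frac{\beta_j}{\beta_{j+1}}\Big\}-1\Big),$$
where $\chi_j$ is any upper bound on $\beta_j\|d_j-D_{\sigma_j}(z_j)\|^2$. In the uniform case, a dyadic sweep of $N$ steps has cost $N\varepsilon^2/2$.

Under Assumptions 1 and 2, define
$$g_*(w)=g(w)-g(x^*)-\langle\nabla g(x^*),w-x^*\rangle-\tfrac\mu2\|w-x^*\|^2,\qquad h_*=f-f^*-g_*,$$
$$M(x)=\min_w\big\{h_*(w)+\tfrac L2\|w-x\|^2\big\},\qquad\Psi=g_*+M.$$
All four functions are convex. The function $g_*$ is nonnegative, has an $L$-Lipschitz gradient, and vanishes at $x^*$ together with its gradient. Since $-\nabla g(x^*)\in\partial h(x^*)$, we have $h_*\ge\frac\mu2\|\cdot-x^*\|^2$. Therefore
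$$\frac\mu4\|x-x^*\|^2\le\frac{\mu L}{2(\mu+L)}\|x-x^*\|^2\le\Psi(x)\le f(x)-f^*.\tag{3}$$

### A.1 Proof of Theorem 1

The definition of $\chi$ gives
$$\chi(\beta')\le\chi(\beta)\max\{\beta/\beta',\beta'/\beta\}.\tag{4}$$
Hence $\chi$ is continuous, $\beta\chi(\beta)$ is nondecreasing, and $\chi(\beta)/\beta$ is nonincreasing.

**Upper bounds.** Run (2) with $\theta=1/\sqrt{8\kappa}$, $B=6L$, and $b\in[\mu/(\kappa+1),\mu)$. Simulate each denoiser call by Proposition 3. By refining the sequences of precisions, the total cost $\delta$ of the two sweeps can be made arbitrarily close to $\frac12\int_b^{6L}\chi(\beta)\,d\beta/\beta$.

Put $U_k=(1-\theta)\Psi(x^k)+\frac{\theta\gamma}2\|v^k-x^*\|^2$. Proposition 2 reads
$$\Psi(x^{k+1})+\frac{\mu-b}2\|v^{k+1}-x^*\|^2\le\delta+\frac{U_k-U_{k+1}}\theta.\tag{5}$$
By (3) and the choice of $b$, we have $\Psi(x)\ge\frac{\mu-b}2\|x-x^*\|^2$. Summing (5) shows that $\bar x^t=\frac1{2t}\sum_{k=1}^t(x^k+v^k)$ satisfies
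$$(\mu-b)\|\bar x^t-x^*\|^2\le\delta+U_0/(\theta t).$$
Returning a limit point of $\bar x^t$ gives
$$\mathcal E^2\le\frac1{2(\mu-b)}\int_b^{6L}\chi(\beta)\frac{d\beta}\beta.\tag{6}$$

For (a), take $b=\mu/2$. By (4), the integrals over $[\mu/2,\mu]$ and $[L,6L]$ are at most $\chi(\mu)$ and $5\chi(L)$. Also by (4),
$$2\mathcal I\ge(1-1/\kappa)\max\{\chi(\mu),\chi(L)\},$$
so both endpoint values are at most $8\mathcal I/3$. Thus $\mathcal E^2\le18\mathcal I/\mu$.

For (b), take $b=\mu/\log\kappa$. Then (6) becomes
$$\mathcal E^2\le\frac{\varepsilon^2}{2\mu}\cdot\frac{\log(6\kappa\log\kappa)}{1-1/\log\kappa},$$
which has the stated expansion.

**Lower bound in (a).** Let $W(s)=\sqrt s\,\chi(\sqrt s)$. Then $W$ is nondecreasing and $W(s)/s$ is nonincreasing. Fix a grid $\mu=\lambda_1<\dots<\lambda_m=L/2$. Let $\psi$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with $\psi(\lambda_i^2)\ge W(\lambda_i^2)$ for all $i$.

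This function vanishes at zero, is piecewise linear with breakpoints among the $\lambda_i^2$, and is constant after the last one. Hence
$$\psi(s)=2\sum_i\frac{c_i}{\lambda_i}\min\{\lambda_i^2,s\}\quad\text{for some }c_i\ge0.$$
For each $s>0$, the affine function $s'\mapsto W(s)(1+s'/s)$ dominates $W$. It therefore dominates $\psi$, and so $\psi(s)\le2W(s)$. With $s=\beta^2$, this is the first condition of Proposition 4. The second condition holds term by term, because
$$1+\frac{\mu-\lambda_i}L-\frac\mu{\lambda_i}=\frac{(\lambda_i-\mu)(L-\lambda_i)}{L\lambda_i}\ge0.$$
Since $\lambda_i\le L/2$, Proposition 4 gives
$$\mu\mathcal E^2\ge Q\ge\frac12\sum_ic_i=\frac18\int_0^\infty\psi(\beta^2)\frac{d\beta}{\beta^2}.$$
For $\beta\in[\lambda_i,\lambda_{i+1}]$ we have $\psi(\beta^2)\ge\lambda_i\chi(\lambda_i)$. As the grid is refined, the lower limit of $Q$ is therefore at least $\frac18\int_\mu^{L/2}\chi(\beta)\,d\beta/\beta$.

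By (4), the integral of $\chi(\beta)/\beta$ over $[L/2,L]$ is at most twice its integral over $[L/4,L/2]$. Thus $\int_\mu^{L/2}\chi(\beta)\,d\beta/\beta\ge2\mathcal I/3$, and $\mu\mathcal E^2\ge\mathcal I/12$.

**The best $J$ levels.** For a common tolerance, $\chi(\beta)=\varepsilon^2e^{d}$, where $d$ is the distance from $\log\beta$ to the $J$ points $\log\sigma^{-2}$. In the variable $\log\beta$, the set where $d\le r$ has length at most $2Jr$. Hence
$$\mathcal I\ge\frac{\varepsilon^2}2\int_0^{(\log\kappa)/(2J)}2Je^r\,dr=\varepsilon^2J(\kappa^{1/(2J)}-1).$$
Equality holds for the midpoints of $J$ equal subintervals of $[\log\mu,\log L]$.

**Lower bound in (b).** Let $r>1$ and $b=2\mu/\log\kappa$. Take as $\lambda_i$ the points $Lr^{-i}$ in $[b,L]$, and set $c_i=\varepsilon^2(r-1)/(r+1)$. For each $\beta$, summing two geometric series gives, for some $s\in[0,1]$,
$$\sum_i\min\{\lambda_i/\beta,\beta/\lambda_i\}\le\frac{r^{-s}+r^{s-1}}{1-1/r}\le\frac{r+1}{r-1}.$$
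This verifies the first condition of Proposition 4. As $r\downarrow1$, sums weighted by $c_i$ converge to integrals against $\frac{\varepsilon^2}2\,d\lambda/\lambda$ on $[b,L]$. Thus
$$\lim Q\ge\frac{\varepsilon^2}2\Big(\log\frac{\kappa\log\kappa}2-1\Big),\qquad\lim\ \mu\sum_i\frac{c_i}{\lambda_i}\le\frac{\varepsilon^2}4\log\kappa.$$
For large $\kappa$ and $r$ close to one, the second condition holds too, and the lower bound follows.

**Part (c).** Let $\widehat x$ minimize $g+\widehat h$. In (1) we have $\beta_{j+1}(z_{j+1}-d_j)=\beta_j(z_j-d_j)\in\partial\widehat h(d_j)$, so $d_{j+1}=d_j$. It follows that iteration (2), started at $\widehat x$, stays there. Then (5) bounds $\|\widehat x-x^*\|^2$ by the right side of (6).

Conversely, build the instance of the previous step with tolerance $\varepsilon/2$. Take $h=h_+$ and $\widehat h=h_-$ from the proof of Proposition 4. Their denoisers differ by at most $\sigma\varepsilon$, and their minimizers are $\pm a$. The squared distance $4\|a\|^2$ gives the same lower bound. ∎

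### A.2 Proof of Theorem 2

**(a)** We have $B<12L$ and $b>\mu/4$. The two sweeps therefore have $\log_2(B/b)\le\log_2(48\kappa)$ steps in total, and $\delta\le\frac{\varepsilon^2}2\log_2(48\kappa)$.

Since $\theta\gamma=\mu/4\le(1-\theta)(\mu-b)$, we have $\gamma\le(1-\theta)(\beta-b)$. By Proposition 2, the quantity $V_k=\Psi(x^k)+\frac{\theta(\beta-b)}2\|v^k-x^*\|^2$ satisfies $V_{k+1}\le(1-\theta)V_k+\theta\delta$. Thus $V_t\le(1-\theta)^tV_0+\delta$. Since $\theta\beta\le\mu$, strong convexity and (3) give $V_0\le2(f(x^0)-f^*)$. The lower bound in (3) completes the proof.

**(b)** At iteration $k<t$ we have $\beta=\gamma=4L/(k+2)$, $B<12L$, and $b>2L/(k+2)^3$. The number of steps is at most $\log_2(6(t+1)^3)\le3\log_2(2t+2)$. Every iteration thus has cost at most $\delta=\frac32\varepsilon^2\log_2(2t+2)$.

Set $V_k=\frac{k(k+2)}4\Psi(x^k)+L\|v^k-x^*\|^2$. Dividing the inequality of Proposition 2 by $\theta^2$ gives
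$$\big(1-(k+2)^{-2}\big)V_{k+1}\le V_k+(k+2)\delta/2.$$
Since $\prod_{k\ge0}(1-(k+2)^{-2})=\frac12$, we obtain $V_t\le2LR^2+t(t+3)\delta/2$. Hence
$$\Psi(x^t)\le\frac{8LR^2}{t^2}+4\varepsilon^2\log_2(2t+2).$$

It remains to compare $\Psi$ with the two error measures. Let $w$ attain the minimum defining $M(x)$. By Lemma 1 and Young's inequality,
$$g_*(w)\le g_*(x)+\tfrac1{2L}\|\nabla g_*(x)\|^2+L\|w-x\|^2\le2g_*(x)+L\|w-x\|^2.$$
Thus $\mathrm{Gap}(x)\le2g_*(x)+h_*(w)+\frac{3L}2\|w-x\|^2\le3\Psi(x)$.

If $h$ is $S$-Lipschitz, then $\|\nabla g(x^*)\|\le S$, so $h_*$ is $2S$-Lipschitz. This gives $h_*\le M+2S^2/L$ and $f-f^*\le\Psi+2S^2/L$.

**(c)** For any $0<\mu\le L/4$, the lower-bound instances for Theorem 1(a) are convex and satisfy $\mathrm{Gap}(x)\ge\frac\mu4\|x-x^*\|^2$. Scaling all the $c_i$ down preserves both conditions of Proposition 4. We can therefore enforce $\|x^*\|\le R$ and take $x^0=0$. The worst-case expected gap is then at least $\frac14\min\{\mu R^2,\mathcal I/12\}$.

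In the uniform case choose $\kappa=K/\log K$, which gives $\mu R^2=\varepsilon^2\log K$ and $\mathcal I=\frac{\varepsilon^2}2\log(K/\log K)$. For one level choose $\kappa=K^{2/3}$, which gives $\mu R^2=\varepsilon^2K^{1/3}$ and $\mathcal I\ge\varepsilon^2(K^{1/3}-1)$. ∎

### A.3 Proof of Theorem 3

Write $x=x^k$ and $x^+=x^{k+1}$. Let $w$ attain the minimum defining $F(x)$, so that $\nabla F(x)=8\rho(x-w)$ [18]. The sweep ends at a precision $b\in[2\rho,4\rho)$. Up to an additive constant, the function in Proposition 1 is
$$\phi=h+g(x)+\langle\nabla g(x),\cdot-x\rangle+L\|\cdot-x\|^2.$$
Lemma 1 gives $f+\frac L2\|\cdot-x\|^2\le\phi\le f+L\|\cdot-x\|^2$. In particular, $\min\phi\ge F(x)=f(w)+4\rho\|w-x\|^2$. The weakly convex form of Proposition 1(b) now gives
$$4\rho\|w-x\|^2+(L-b/2)\|w-x^+\|^2\le L\|w-x\|^2+N\varepsilon^2.$$
The definition of $F$ gives $F(x^+)-F(x)\le4\rho(\|w-x^+\|^2-\|w-x\|^2)$. Combining these inequalities and using $b<4\rho$, we get
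$$2\rho\|w-x\|^2\le N\varepsilon^2+\frac{L-b/2}{4\rho}\big(F(x)-F(x^+)\big).$$
Multiply by $32\rho$, average over $k<t$, and use $F\ge f^*$. ∎

### A.4 Proof of Theorem 4

For a random vector $X$, let $\mathcal W(X)$ be the squared 2-Wasserstein distance from its law to $\pi$. The iterates have finite second moments because each $\widehat D_\sigma$ has linear growth.

Consider one iteration, and put $u=x-\nabla g(x)/\beta$. Since $\beta\ge L$, smoothness and strong convexity give, for every $w$,
$$g(u)-g(w)\le\tfrac{\beta-\mu}2\|x-w\|^2-\tfrac\beta2\|u-w\|^2.$$
Couple $w\sim\pi$ optimally with $x$, and use $\mathbb Eg(z)\le\mathbb Eg(u)+Ln/\beta$. This yields
$$\mathbb Eg(z)-\mathbb E_\pi g\le\tfrac{\beta-\mu}2\mathcal W(x)-\tfrac\beta2\mathcal W(u)+Ln/\beta.$$
With $\mathcal H$ denoting negative entropy, Lemma 3 gives
$$\mathcal H(\mathrm{law}(z))-\mathcal H(\pi)\le\tfrac\beta2\mathcal W(u)-\tfrac\beta2\mathcal W(z).$$
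In Proposition 1(b), the Lipschitz property implies $\min\phi\ge h(z)-S^2/(2\beta)$. Applying that proposition with $w\sim\pi$ optimally coupled with $z$ gives
$$\mathbb Eh(z)-\mathbb E_\pi h\le\tfrac\beta2\mathcal W(z)-\tfrac{\beta-\mu}2\mathcal W(x^+)+\frac{S^2}{2\beta}+\frac{N\varepsilon^2}2.$$
The left sides of the last three inequalities add up to $\mathrm{KL}(\mathrm{law}(z)\|\pi)$. The Wasserstein terms telescope over the iterations, and convexity of the divergence gives the result. ∎

### A.5 Proof of Theorem 5

In each part we construct two instances with the same $g$ and $\widehat D$ and with opposite targets $\pm a$. Every method then has mean squared error at least $\|a\|^2$ on one of them.

**(a)** On $\mathbb R^2$, set $\omega=\sqrt{L\mu}$ and
$$H=\begin{pmatrix}\mu&0\\0&L\end{pmatrix},\qquad\Omega=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix},\qquad q=\begin{pmatrix}\varepsilon\sqrt{2\omega}\\0\end{pmatrix}.$$
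Take $g(x)=\frac12\langle x,Hx\rangle$, $T_\pm(x)=\Omega x\mp q$, and $\widehat D_\sigma=(I+\sigma^2\Omega)^{-1}$. The mismatch is $\sigma^2\|q\|/\sqrt{1+\sigma^4\omega^2}\le\sigma\varepsilon$. The targets are $\pm(H+\Omega)^{-1}q$. Their first coordinates are $\pm\|q\|/(2\mu)$, whose square is $\varepsilon^2\sqrt\kappa/(2\mu)$.

**(b)** Set $\sigma_0=L^{-1/2}$, $c=\varepsilon/(6\sigma_0)$, $r=2\sigma_0\sqrt n$, and $g=\frac\mu2\|\cdot\|^2$. On $[-\ell,\ell]\times\mathbb R^n$, consider the three log-concave priors with potentials
$$U_\pm(x,w)=c\max\{\|w\|,r\mp x\},\qquad U_0(x,w)=c\max\{\|w\|,r\}.$$
Let $D^\pm_\sigma$ and $\widehat D_\sigma$ be their respective MMSE denoisers. We choose $\ell$ large, and then $n$ large.

*The mismatch.* Fix $\sigma$ and an input, and let $\pi_\pm$ and $\pi_0$ be the denoising posteriors. The difference $U_\pm-U_0$ is $2c$-Lipschitz, is bounded in absolute value by $c\ell$, and vanishes outside $E=\{\|w\|<r+\ell\}$. By Lemma 4,
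$$\|D_\sigma^\pm-\widehat D_\sigma\|^2\le2\sigma^2\,\mathrm{KL}(\pi_0\|\pi_\pm)\le4c^2\sigma^4.$$
This proves Assumption 3 for $\sigma\le3\sigma_0$. For $\sigma\ge3\sigma_0$ we use instead
$$\mathrm{KL}(\pi_0\|\pi_\pm)=\mathbb E_{\pi_0}(U_\pm-U_0)+\log\mathbb E_{\pi_0}e^{U_0-U_\pm}\le(c\ell+e^{c\ell})\,\pi_0(E).$$
Under $\pi_0$, the density of $s=\|w\|$ is proportional to
$$s^{n-1}\exp\big(-c\max\{s,r\}-s^2/(2\sigma^2)\big)\,m(s).$$
Here $m(s)$ is the mean of the exponential of a linear function over the sphere of radius $s$, so it is nondecreasing. For $s\le2.5\sigma_0\sqrt n$ and large $n$, the logarithmic derivative of this density is at least
$$\frac{n-1}s-c-\frac s{9\sigma_0^2}\ge\frac{\sqrt n}{10\sigma_0}.$$
Comparing the density at $s$ and $s+\sigma_0$ gives $\pi_0(E)\le e^{-\sqrt n/10}$ for large $n$, uniformly in $\sigma\ge3\sigma_0$ and in the input. Assumption 3 therefore holds at all levels once $n$ is large.

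*The targets.* The Jacobian of an MMSE denoiser is the posterior covariance divided by $\sigma^2$, so $D_{\sigma_0}^\pm$ is nonexpansive by Lemma 4. Thus $G_\pm=\mu I+L(I-D_{\sigma_0}^\pm)$ is strongly monotone and has a unique zero. By symmetry, these zeros are $(\pm x_+,0)$ for some $x_+$.

Consider the posterior $\pi_+$ at level $\sigma_0$ and input $(c/(2\mu),0)$. Given $x$, the law of $w$ is $\mathcal N(0,\sigma_0^2I)$ reweighted by a nonincreasing function of $\|w\|$. Hence $\|w\|\le r-\ell$ with probability tending to one as $n\to\infty$. On this event $U_+=c(r-x)$, so $x$ has the law $\mathcal N(c/(2\mu)+c/L,\sigma_0^2)$ truncated to $[-\ell,\ell]$.

For $\ell$ and then $n$ large, the first coordinate of $G_+(c/(2\mu),0)$ is therefore close to $-c/2$, and in particular negative. Monotonicity gives $x_+>c/(2\mu)$, so $x_+^2\ge\varepsilon^2\kappa/(144\mu)$. ∎

### A.6 Useful results for the main theorems

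The first proposition is the core of the analysis. It recovers the basic inequalities of an exact proximal step up to an additive error quadratic in the mismatch. No term multiplies the mismatch by the distance to the comparison point $w$.

**Proposition 1.** *Let $h$ be closed, proper, and convex. Consider a sweep at $z$ with output $\bar d$ and cost $\delta$, and put $\phi=h+\frac{\beta_0}2\|\cdot-z\|^2$.*

*(a) If the sweep is fine, there is a point $p$ such that*
$$\phi(p)+\frac{\beta_N-\beta_0}2\|p-\bar d\|^2\le\min\phi+\delta.$$

*(b) If the sweep is coarse, then for every $w$,*
$$\min\phi+\frac{\beta_0-\beta_N}2\|w-\bar d\|^2\le\phi(w)+\delta.$$
*If only $h+\frac\rho2\|\cdot\|^2$ is convex and $\beta_N\ge2\rho$, then (b) holds with $2\delta$ in place of $\delta$.*

*Proof.* Define
$$\phi_j(w)=\phi(w)+\sum_{i<j}\frac{\beta_{i+1}-\beta_i}2\|w-d_i\|^2.$$
Recursion (1) says that $\beta_{j+1}z_{j+1}=\beta_jz_j+(\beta_{j+1}-\beta_j)d_j$. By induction, $\phi_j$ differs from $h+\frac{\beta_j}2\|\cdot-z_j\|^2$ by a constant. Its minimizer is therefore $p_j=D_{\sigma_j}(z_j)$, and $\|p_j-d_j\|^2\le\chi_j/\beta_j$ for $j<N$.

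For a fine sweep,
$$\min\phi_{j+1}\le\phi_{j+1}(p_j)\le\min\phi_j+\frac{\chi_j}2\Big(\frac{\beta_{j+1}}{\beta_j}-1\Big).$$
Thus $\phi_N(p_N)\le\min\phi+\delta$. Jensen's inequality, applied to the sum in $\phi_N$, gives (a) with $p=p_N$.

For a coarse sweep, put $\Delta=\beta_j-\beta_{j+1}$ and $\alpha=\beta_j-\rho$, with $\rho=0$ in the convex case. Then $\alpha>\Delta$, and $\phi_j$ is $\alpha$-strongly convex. For every $w$,
$$\phi_{j+1}(w)\ge\min\phi_j+\frac\alpha2\|w-p_j\|^2-\frac\Delta2\|w-d_j\|^2\ge\min\phi_j-\frac{\alpha\Delta}{2(\alpha-\Delta)}\|p_j-d_j\|^2,$$
where the second inequality follows by minimizing the quadratic. If $\rho=0$, the subtracted term is at most $\frac{\chi_j}2(\beta_j/\beta_{j+1}-1)$. If $\beta_{j+1}\ge2\rho$, it is at most twice that. Summing gives $\phi_N(w)\ge\min\phi-\delta$, respectively $\min\phi-2\delta$. Finally, Jensen's inequality gives $\phi_N(w)\le\phi(w)-\frac{\beta_0-\beta_N}2\|w-\bar d\|^2$. ∎

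**Proposition 2.** *Let Assumptions 1 and 2 hold, and suppose that $2\gamma+\mu\le4L$. If the two sweeps in one iteration of (2) have total cost $\delta$, then*
$$\Psi(x^{k+1})+\frac{\theta(\beta-b)}2\|v^{k+1}-x^*\|^2\le(1-\theta)\Psi(x^k)+\frac{\theta\gamma}2\|v^k-x^*\|^2+\theta\delta.$$

The condition $2\gamma+\mu\le4L$ holds when $\mu=0$ and when $\theta=1/\sqrt{8\kappa}$.

*Proof.* Drop the iteration index, and let $\ell(w)=g_*(u)+\langle\nabla g_*(u),w-u\rangle$. Expanding the squares shows that $h+\frac\beta2\|\cdot-z\|^2$ differs from $\ell+h_*+\frac\gamma2\|\cdot-v\|^2$ by a constant.

Add the two parts of Proposition 1, with $w=x^*$. Since $B-\beta\ge2L+\gamma$ and $h_*(x^*)=0$, we obtain
$$\ell(p)-\ell(x^*)+h_*(p)+\frac\gamma2\|p-v\|^2+\frac{2L+\gamma}2\|p-s\|^2\le\Gamma,\tag{7}$$
where $\Gamma=\frac\gamma2\|v-x^*\|^2-\frac{\beta-b}2\|v^+-x^*\|^2+\delta$.

Lemma 1 gives $\frac1{2L}\|\nabla g_*(u)\|^2\le-\ell(x^*)$. Together with Young's inequality and the definition of $M$, this yields
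$$\begin{aligned}\ell(s)&\le\ell(p)-\ell(x^*)+\tfrac L2\|p-s\|^2,\\ M(s)&\le h_*(p)+\tfrac L2\|p-s\|^2,\\ \tfrac\gamma4\|s-v\|^2&\le\tfrac\gamma2\|p-v\|^2+\tfrac\gamma2\|p-s\|^2.\end{aligned}$$
The right sides add up to the left side of (7). Since $\gamma=2L\theta$, we get
$$\ell(s)+M(s)+\frac{L\theta}2\|s-v\|^2\le\Gamma.$$
Now $x^+-u=\theta(s-v)$. Smoothness of $g_*$, convexity of $M$, and $\ell\le g_*$ give
$$\Psi(x^+)\le\ell(x^+)+M(x^+)+\frac{L\theta^2}2\|s-v\|^2\le(1-\theta)\Psi(x)+\theta\Gamma.\qquad∎$$

**Proposition 3.** *Let Assumptions 2 and 3 hold. For all $z$, $\beta>0$, and $\eta>0$, finitely many denoiser calls produce a point $d$ with $\beta\|d-\mathrm{prox}_{h/\beta}(z)\|^2\le\chi(\beta)+\eta$.*

*Proof.* Fix $\sigma\in\Sigma$, and put $\omega=\beta\sigma^2$ and $p=\mathrm{prox}_{h/\beta}(z)$. By Lemma 2, $p=D_\sigma(\omega z+(1-\omega)p)$. Hence $p$ is a fixed point of
$$\Phi(w)=\begin{cases}D_\sigma(\omega z+(1-\omega)w),&\omega\le1,\\ z-\omega^{-1}(I-D_\sigma)(\omega z+(1-\omega)w),&\omega>1.\end{cases}$$
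This map is a contraction with factor $1-\min\{\omega,1/\omega\}$. Replacing $D_\sigma$ by $\widehat D_\sigma$ changes it by at most $\sigma\varepsilon_\sigma\min\{1,1/\omega\}$. The perturbed iterates therefore satisfy
$$\limsup_k\beta\|w_k-p\|^2\le\varepsilon_\sigma^2\max\{\omega,1/\omega\}.$$
The transient decays geometrically. The length of the first step bounds the initial distance to $p$ in terms of known quantities, so a sufficient number of iterations can be computed. Now choose $\sigma$ to nearly attain the infimum defining $\chi(\beta)$. ∎

**Proposition 4.** *Let $0<\mu<L$. Suppose that numbers $c_i\ge0$ and $\lambda_i>0$, for $1\le i\le m$, satisfy*
$$\sum_ic_i\min\Big\{\frac{\lambda_i}\beta,\frac\beta{\lambda_i}\Big\}\le\chi(\beta)\quad\text{for all }\beta>0,\qquad Q:=\sum_ic_i\Big(1+\frac{\mu-\lambda_i}L\Big)\ge\mu\sum_i\frac{c_i}{\lambda_i}.$$
*Then there are two instances with the same $g$ and $\widehat D$ whose solutions are $\pm a$, where $\mu\|a\|^2=Q$. In particular, $\mathcal E^2\ge Q/\mu$.*

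*Proof.* Define $a,q\in\mathbb R^{m+1}$ by $a_i=\sqrt{c_i/\lambda_i}$ and $q_i=\sqrt{c_i\lambda_i}$ for $i\ge1$. Set $q_0=0$, and use the second condition to choose $a_0\ge0$ with $\mu\|a\|^2=Q$. Then $L\mu\|a\|^2=(L+\mu)\langle a,q\rangle-\|q\|^2$, or equivalently
$$\Big\|q-\frac{L+\mu}2a\Big\|=\frac{L-\mu}2\|a\|.$$
Hence some symmetric orthogonal matrix $U$, either a reflection or the identity, maps $\frac{L-\mu}2a$ to $q-\frac{L+\mu}2a$. The matrix $H=\frac{L+\mu}2I+\frac{L-\mu}2U$ has eigenvalues in $\{\mu,L\}$ and satisfies $Ha=q$.

Let $g(x)=\frac12\langle x,Hx\rangle$. Let $h_\pm(x)=\mp\langle q,x\rangle$ on the box $\prod_i[-a_i,a_i]$, and $h_\pm=+\infty$ elsewhere. The minimizer of $g+h_\pm$ is $\pm a$.

The denoiser $D_\sigma^\pm(z)$ is the projection of $z\pm q/\beta$ onto the box, where $\beta=\sigma^{-2}$. The two denoisers thus differ in coordinate $i$ by at most $2\min\{a_i,q_i/\beta\}$. For $\sigma\in\Sigma$, their midpoint $\widehat D_\sigma=\frac12(D_\sigma^++D_\sigma^-)$ satisfies
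$$\beta\|\widehat D_\sigma(z)-D_\sigma^\pm(z)\|^2\le\sum_{i\ge1}c_i\min\{\beta/\lambda_i,\lambda_i/\beta\}\le\chi(\beta)\le\varepsilon_\sigma^2.$$
It is therefore admissible for both priors. The output of any method has the same law on both instances, so $\max_\pm\mathbb E\|\widehat x\mp a\|^2\ge\|a\|^2$. ∎

### A.7 Background material

**Lemma 1** ([21, Theorem 2.1.5]). *If $\psi$ is convex with an $L$-Lipschitz gradient, then for all $x$ and $u$,*
$$\tfrac1{2L}\|\nabla\psi(x)-\nabla\psi(u)\|^2\le\psi(x)-\psi(u)-\langle\nabla\psi(u),x-u\rangle\le\tfrac L2\|x-u\|^2.$$

**Lemma 2** ([22, Chapters 12 and 16]). *Let $h$ be closed, proper, and convex, and let $\beta>0$. Then $p=\mathrm{prox}_{h/\beta}(z)$ if and only if $\beta(z-p)\in\partial h(p)$. Both $\mathrm{prox}_{h/\beta}$ and $I-\mathrm{prox}_{h/\beta}$ are nonexpansive. The Moreau envelope $z\mapsto\min_w\{h(w)+\frac\beta2\|w-z\|^2\}$ is finite and convex.*

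**Lemma 3** ([19, Lemma 5]). *Let $\nu$ and $\pi$ be probability measures with finite second moments and $\mathcal H(\pi)<\infty$, where $\mathcal H(\pi)=\int\pi\log\pi$. If $\nu'=\nu*\mathcal N(0,2I/\beta)$, then*
$$\mathcal H(\nu')-\mathcal H(\pi)\le\tfrac\beta2\big(W_2^2(\nu,\pi)-W_2^2(\nu',\pi)\big).$$

**Lemma 4** (Brascamp–Lieb, Talagrand, and logarithmic Sobolev inequalities; see [23]). *Let $\pi\propto e^{-U}$ on a convex set with nonempty interior, where $U$ is $\alpha$-strongly convex. Then $\mathrm{Cov}(\pi)\preceq I/\alpha$. If $\log(d\nu/d\pi)$ is Lipschitz, then*
$$\frac\alpha2W_2^2(\nu,\pi)\le\mathrm{KL}(\nu\|\pi)\le\frac1{2\alpha}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2.$$
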